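# The limits of model selection for the estimation of linear functionals

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how well a linear functional can be estimated by selecting one estimator from a nested family of projection estimators. When the variance increments are of order $m^{D-1}/n$ with $D>2$, and the biases satisfy matching upper and lower bounds, we find the exact order of the smallest $\mathbb L_p$ risk that a selection rule can achieve. It can differ by a power of $n$ both from the minimax risk and from the risk of the best estimator of the family. For a derivative at an endpoint, every choice of the degree of a polynomial fit misses the minimax rate by a power of $n$, on every Hölder ball of non-integer index. For the value at a point of the sphere $\mathbb S^d$ under quadratic loss, choosing the degree of a harmonic expansion can give the minimax rate on every Hölder–Zygmund ball if and only if $d\le4$. We also show that the criterion of Laurent, Ludeña and Prieur, with logarithmic weights, can be polynomially worse than the best estimator of the family.

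## 1. Introduction

Let $L$ be an isonormal Gaussian process on a separable Hilbert space $\mathbb H$, and suppose that the data are
$$Y(t)=\langle s,t\rangle+n^{-1/2}L(t),\qquad t\in\mathbb H. \tag{1.1}$$
The quantity of interest is $T(s)$, where $T$ is a linear functional. Given subspaces $S_m$ and the projection estimators $\hat s_m$, a model selection procedure computes an index $\hat m$ from the data and returns $T(\hat s_{\hat m})$.

The minimax theory of linear functionals goes back to Ibragimov and Hasminskii [11] and Donoho and Liu [6]. The cost of adaptation was found by Lepski [15] and made precise by Klemelä and Tsybakov [13] and Cai and Low [3]. These lower bounds apply to all estimators, so they do not measure the cost of having to select from a given family.

Laurent, Ludeña and Prieur [14] proposed a selection rule for an arbitrary ordered family. They stress that the bias of $T(\hat s_m)$ need not decrease with $m$, and their oracle inequality accordingly involves the largest bias among all models $j\ge m$. For wavelets, this gives the optimal adaptive rates. Other selection rules and oracle inequalities are due to Golubev [9, 10], Goldenshluger and Lepski [8] and Spokoiny and Willrich [18].

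We ask how much could be gained by keeping the family and replacing the rule of [14] by any other rule. Three related phenomena are known. Lebesgue constants enter the pointwise bounds for series estimators (Belloni et al. [1]). A bias may vanish at particular values of the smoothing parameter (Sain and Scott [17]). In aggregation, selectors have a larger remainder term than mixtures (Juditsky, Rigollet and Tsybakov [12]). We know of no earlier determination, for a linear functional, of the best rate of a selection rule when it differs from both the minimax rate and the oracle rate.

We obtain this rate for nested families with polynomially growing variances, under conditions on the biases that we verify for Legendre polynomials and spherical harmonics. For example, suppose that $s'(1)$ is estimated by polynomial fits on $[-1,1]$, that $s$ lies in a Hölder ball of index $5/2$, and that the loss is the absolute error. Then:

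- the rule of [14], with logarithmic weights, is not uniformly consistent;
- the best deterministic degree, chosen with knowledge of $s$, gives the rate $n^{-1/14}$;
- the best data-driven degree gives $n^{-3/14}$, and knowledge of $s$ and of the noise would not improve this;
- the minimax rate is $n^{-1/4}$.

For the root mean squared error, the third rate becomes $n^{-5/28}$ and the others do not change.

The proofs rest on a two-sided estimate for the closest approach of a Gaussian random walk to an irregular moving target, and on smooth signals for which all the small models are strongly biased at once.

Section 2 contains the general theorems, and Section 3 the two applications. All proofs are in Section 4.

## 2. Main results

### 2.1. The framework

Let $S_1\subset S_2\subset\cdots$ be finite dimensional subspaces of $\mathbb H$, and let $\mathcal F\subset\mathbb H$ be convex and symmetric. These sets lie in the domain of $T$ and do not depend on $n$. Let $(\phi_\lambda,\lambda\in\Lambda_m)$ be an orthonormal basis of $S_m$, let $s_m$ be the projection of $s$ onto $S_m$, and let $\hat s_m=\sum_{\lambda\in\Lambda_m}Y(\phi_\lambda)\phi_\lambda$. We write
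$$X_m=T(\hat s_m),\qquad b_m=T(s_m)-T(s),\qquad \sigma_m^2=\frac1n\sum_{\lambda\in\Lambda_m}T^2(\phi_\lambda),\qquad\sigma_0=0 .$$
Since the spaces are nested, the sequence $(X_m-T(s))_{m\ge1}$ has the law of
$$\big(b_m+W(\sigma_m^2)\big)_{m\ge1}, \tag{2.1}$$
where $W$ is a standard Brownian motion.

Fix $p\ge1$ and set $\mathcal R(\hat T,s)=(\mathbb E_s|\hat T-T(s)|^p)^{1/p}$. We compare four risks:
$$R_n^{*}=\inf_{\hat T}\sup_{s\in\mathcal F}\mathcal R(\hat T,s),\qquad R_n^{\rm sel}=\inf_{\hat m}\sup_{s\in\mathcal F}\mathcal R(X_{\hat m},s),$$
$$R_n^{\rm or}=\sup_{s\in\mathcal F}\inf_{m}\mathcal R(X_m,s),\qquad R_n^{\rm fix}=\inf_m\sup_{s\in\mathcal F}\mathcal R(X_m,s).$$
Here $\hat T$ ranges over all estimators, $\hat m$ over all data-driven indices, and $m$ over the positive integers.

The assumptions involve constants $D>0$, $\alpha>0$, $\kappa\ge1$, and the exponent
$$\gamma=D/2-1-\alpha .$$

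**(V)** For all $m\ge1$, $\ \kappa^{-1}m^{D-1}\le n(\sigma_m^2-\sigma_{m-1}^2)\le\kappa m^{D-1}$.

**(B1)** For all $s\in\mathcal F$ and $N\ge1$, $\ N^{-1}\sum_{m=N}^{2N}b_m^2\le\kappa N^{2\gamma}$.

**(B2)** For every power of two $N$, some $s\in\mathcal F$ has $|b_m|\ge m^\gamma/\kappa$ for $m<N$ and $b_m=0$ for $m\ge N$.

**(B3)** For every $N\ge1$, some $s\in\mathcal F$ has $b_N=N^{\gamma+1/2}/\kappa$, $\ |b_m|\le(1-1/\kappa)b_N$ for $m\ne N$, and $b_m=0$ for $|m-N|\ge\kappa\wedge N$.

Thus the typical bias can be of order $m^\gamma$, and an isolated bias can be $\sqrt m$ times larger. In the applications, $\alpha$ is the smoothness of $s$.

The letters $c,C$ denote positive constants that depend only on the fixed parameters of the problem. We write $\asymp$ for two-sided bounds with such constants. Risk bounds are stated for $n$ large enough.

### 2.2. The best selection procedure

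Every selection rule has an error at least equal to
$$\Delta=\inf_{m\ge1}|X_m-T(s)| .$$
For upper bounds we use the standard device of choosing the candidate nearest to a preliminary estimator.

**Definition 1** *Given an estimator $\tilde T$, let $\hat m(\tilde T)$ be the least $m$ such that $|X_m-\tilde T|\le\inf_j|X_j-\tilde T|+1/n$.*

When the variances grow slowly, selection is no restriction.

**Proposition 1** *Assume (V) with $D\le2$. For every $s$, the set $\{X_m,m\ge1\}$ is almost surely dense in $\mathbb R$. Hence $R_n^*\le R_n^{\rm sel}\le R_n^*+1/n$.*

Recurrence of walks with growing steps is a known topic; see [2] for Rademacher steps. Our concern is the case $D>2$. We set
$$q=\frac D{D-2},\qquad u_n=n^{-\frac{(2\alpha+2-D)_+}{4\alpha+4}},\qquad v_n=n^{-\frac{(2\alpha+4-D)_+}{4\alpha+4}},$$
$$\rho_n=\begin{cases}v_n&\text{if }p<q,\\ v_n\,\big(1+\ln(u_n/v_n)\big)^{1/p}&\text{if }p=q,\\ v_n^{q/p}\,u_n^{1-q/p}&\text{if }p>q.\end{cases} \tag{2.2}$$

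**Theorem 1** *Assume (V) with $D>2$.*

*(i) Under (B1), for every estimator $\tilde T$ and every $s\in\mathcal F$,*
$$\mathcal R(X_{\hat m(\tilde T)},s)\le2\,\mathcal R(\tilde T,s)+C\rho_n .$$

*(ii) Under (B2), there is $s\in\mathcal F$, depending on $n$, such that*
$$\mathbb P_s(\Delta\ge c\delta)\ge c\,(v_n/\delta)^q\quad\text{for all }\delta\in[v_n,u_n],\qquad\text{and}\qquad\mathbb E_s\Delta^p\ge c\rho_n^p .$$

*(iii) Under (B1) and (B2),*
$$R_n^{\rm sel}\asymp R_n^*+\rho_n\qquad\text{and}\qquad R_n^{\rm or}\asymp u_n .$$

**Comments:**

- The lower bound holds even for a rule that knows $s$ and the noise. It also holds for every subfamily of $(S_m)$.
- Let us explain the rates. The typical bias and the standard deviation balance at $m\approx\nu=n^{1/(2\alpha+2)}$, where both are of order $\nu^\gamma$. About $\nu$ estimators then share a range of length $\nu^\gamma$, so the nearest one is at distance about $\nu^{\gamma-1}$ from $T(s)$. This gives $v_n$. For $p>q$, the risk comes from the rare event that the noise keeps one sign over many scales.
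- If $\alpha>(D-4)/2$, then $\rho_n$ is smaller than $u_n$ by a power of $n$. The best estimator of the family is therefore not a barrier for selection.
- Part (i) uses the whole infinite family. Its purpose is to show that (ii) is sharp. In practice one would report $\tilde T$ itself.

### 2.3. The penalized criterion

We recall the rule of [14], which does not require nested spaces. Given nonnegative weights $x_m$ and $x_{j,m}$, put $\sigma_{j,m}^2=\mathrm{Var}(X_j-X_m)$ and
$$\mathrm{pen}(m)=\sqrt{2x_m}\,\sigma_m,\qquad H(j,m)=\sqrt{2x_{j,m}}\,\sigma_{j,m},$$
$$\widehat{\rm Crit}(m)=\sup_{j\ge m}\big[|X_j-X_m|-H(j,m)\big]+\mathrm{pen}(m),\qquad{\rm Crit}(m)=\sup_{j\ge m}|b_j-b_m|+\mathrm{pen}(m).$$
Let $\check m$ and $m^*$ be the least indices at which $\widehat{\rm Crit}$ and ${\rm Crit}$, respectively, are within $1/n$ of their infimum. Theorem 1 of [14] bounds $\mathcal R^p(X_{\check m},s)$ by $C(p)$ times
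$${\rm Crit}^p(m^*)+|b_{m^*}|^p+\sigma_{m^*}^p+\sup_{j\le m^*}H^p(m^*,j)+\sum_me^{-x_m}\sigma_m^p+\sum_{j\ge m^*}e^{-x_{j,m^*}}\sigma_{j,m^*}^p+n^{-p}. \tag{2.3}$$
In the applications of [14], the weights are of the order of the logarithm of $n$ times the variance. We make the corresponding choice, with arbitrary constants.

**Theorem 2** *Assume (V), (B1) and (B3), and let $\beta=(2\alpha+1-D)_+/(4\alpha+2)$. Then $R_n^{\rm fix}\asymp n^{-\beta}$. If $x_m=a\ln(m+1)$ and $x_{j,m}=a'\ln(j+1)$ with $a,a'>0$, then*
$$\sup_{s\in\mathcal F}\mathcal R(X_{\check m},s)\ge c\,(\ln n/n)^{\beta}.$$
*If $\beta>0$ and $a\wedge a'>1+pD/2$, the reverse inequality holds with another constant.*

**Comments:**

- Under the last conditions, the upper bound comes from (2.3). That inequality thus gives the exact worst-case order for the rule it concerns.
- If $D>2$, $\alpha>(D-2)/2$ and (B2) also holds, this rule is worse than $R_n^{\rm or}$ by a power of $n$. So the supremum over $j\ge m$ in ${\rm Crit}(m)$ cannot be replaced by the bias of model $m$.

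## 3. Minimax results

### 3.1. Estimation of a derivative at an endpoint

Let $\mathbb H=\mathbb L_2([-1,1])$ and $T(s)=s^{(r)}(1)$, with $r\ge1$. Let $S_m$ be the space of polynomials of degree less than $m+r$. For a non-integer $\alpha>r$, let $\mathcal F$ be the set of functions whose derivatives of order $0,\dots,\lfloor\alpha\rfloor$ are bounded by $1$ and which satisfy
$$|s^{(\lfloor\alpha\rfloor)}(x)-s^{(\lfloor\alpha\rfloor)}(y)|\le|x-y|^{\alpha-\lfloor\alpha\rfloor}.$$
The classical minimax rate is $R_n^*\asymp n^{-(\alpha-r)/(2\alpha+1)}$.

**Corollary 1** *Assumptions (V) and (B1)–(B3) hold with $D=4r+2$. For every $p\ge1$, $R_n^{\rm sel}\asymp\rho_n$, and $R_n^{\rm sel}/R_n^*$ is at least a positive power of $n$. Given $p$ and $\bar\alpha$, a single selection rule attains the rate $\rho_n$ for all non-integer $\alpha\in(r,\bar\alpha]$.*

Here $q=1+1/(2r)$. The table gives the exponents of $1/n$.

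| Risk | Exponent |
|---|---|
| $R_n^*$ | $(\alpha-r)/(2\alpha+1)$ |
| $R_n^{\rm sel}$, for $p<q$ | $(\alpha-2r+1)_+/(2\alpha+2)$ |
| $R_n^{\rm sel}$, for $p>q$ and $\alpha>2r$ | $(\alpha-2r+q/p)/(2\alpha+2)$ |
| $R_n^{\rm or}$ | $(\alpha-2r)_+/(2\alpha+2)$ |
| $R_n^{\rm fix}$ | $(\alpha-2r-1/2)_+/(2\alpha+1)$ |

### 3.2. Multidimensional pointwise estimation

Let $\mathbb H=\mathbb L_2(\mathbb S^d)$, with the uniform probability measure, and let $T(s)=s(x_0)$. Let $S_m$ be spanned by the spherical harmonics of degree less than $m$. For $d=1$ this is the Fourier basis. For $\alpha>0$ we take
$$\mathcal F=\Big\{s\in\mathcal C(\mathbb S^d):\ \|s\|_\infty\le1,\ \ \inf_{t\in S_m}\|s-t\|_\infty\le m^{-\alpha}\ \text{ for all }m\ge1\Big\},$$
which is a ball of the Hölder–Zygmund space $B_{\alpha,\infty,\infty}(\mathbb S^d)$. Here $R_n^*\asymp n^{-\alpha/(2\alpha+d)}$.

**Corollary 2** *Assumption (V) holds with $D=d$, and (B1)–(B3) hold if $d\ge3$. Hence, for $d\ge3$,*
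$$R_n^{\rm sel}\asymp n^{-\alpha/(2\alpha+d)}+\rho_n .$$
*We have $R_n^{\rm sel}\asymp R_n^*$ for every $\alpha>0$ if and only if*
$$d\le2,\qquad\text{or}\quad d=3\text{ and }p\le8,\qquad\text{or}\quad d=4\text{ and }p\le3 .$$
*If $d\ge5$ and $p<d/(d-2)$, then $R_n^{\rm sel}\asymp R_n^*$ if and only if $\alpha\ge d(d-4)/4$.*

### 3.3. A signal on which every model fails

For low smoothness, the signal in the lower bound need not depend on $n$.

**Proposition 2** *Consider Section 3.1 with $\alpha<2r-1$, or Section 3.2 with $\alpha<(d-4)/2$. There are a fixed $s\in\mathcal F$ and $c>0$ such that*
$$\mathbb P_s\big(|T(\hat s_m)-T(s)|\ge c\ \text{ for all }m\ge1\big)\longrightarrow1\qquad\text{as }n\to\infty .$$

## 4. Proofs

We use the representation (2.1). With $\nu=n^{1/(2\alpha+2)}$, we have $u_n=1\wedge\nu^\gamma$ and $v_n=1\wedge\nu^{\gamma-1}$. Assumption (V) gives
$$\sigma_m\asymp n^{-1/2}m^{D/2}=\nu^\gamma(m/\nu)^{D/2},\qquad\sigma_j^2-\sigma_m^2\asymp\sigma_j^2\quad\text{for }j\ge2m. \tag{4.1}$$

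### 4.1. Two lemmas on Brownian motion

The first lemma is a standard second moment estimate.

**Lemma 1** *Let $A\ge1$, and let $t_1<\dots<t_k$ be points of $[h/2,h]$ with gaps at least $h/(Ak)$. If $|y_i|\le A\sqrt h$ for all $i$ and $\delta\ge\sqrt h/(Ak)$, then*
$$\mathbb P\big(|W(t_i)-y_i|\le\delta\text{ for some }i\big)\ge c(A)>0 .$$

*Proof.* We may take $\delta=\sqrt h/(Ak)$. Let $E_i=\{|W(t_i)-y_i|\le\delta\}$ and $Z=\sum_i\mathbb 1_{E_i}$. Then
$$\mathbb EZ\ge2k\delta\,(2\pi h)^{-1/2}e^{-(A+1)^2},$$
and the right side depends only on $A$. For $j>i$,
$$\mathbb P(E_j\mid E_i)\le\delta\,(t_j-t_i)^{-1/2}\le\big(k(j-i)\big)^{-1/2}.$$
These bounds sum over $j$ to at most $2$. Hence $\mathbb EZ^2\le5\,\mathbb EZ$, and $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge\mathbb EZ/5$. ∎

The second lemma says that a zero of the noise almost always produces an accurate estimator. It requires no regularity of the biases.

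**Lemma 2** *Assume (V). Let $N\ge1$ and $\delta>0$, and put*
$$\theta=\frac1{\sigma_N}\Big(\frac1N\sum_{m=N}^{2N}b_m^2\Big)^{1/2}+\frac1N+\Big(\frac{\sigma_N}{N\delta}\Big)^2 .$$
*Let $\mathcal Z$ be the event that $W$ vanishes somewhere in $[\sigma_N^2,\sigma_{2N}^2]$. Let $\mathcal A$ be the event that $|b_m+W(\sigma_m^2)|>\delta$ for all $N<m\le2N$. Then, for all $x$,*
$$\mathbb P\big(\mathcal Z\cap\mathcal A\mid W(\sigma_N^2)=x\big)\le C\theta^{1/6}.$$

*Proof.* By a time shift and Brownian scaling, map $[\sigma_N^2,\sigma_{2N}^2]$ onto $[0,1]$. The times $\sigma_m^2$ become a grid with gaps between $1/(C_0N)$ and $C_0/N$. The rescaled biases and tolerance satisfy $\sum b_m^2\le CN\theta^2$ and $\delta\ge c/(N\sqrt\theta)$.

Let $h=C_1\theta$, where $C_1$ is a large constant. We may assume $h\le1/8$. Since $Nh\ge C_1$, every subinterval of $[0,1]$ of length $h/2$ contains at least $Nh/(4C_0)$ grid points. The number of grid points with $|b_m|>\sqrt h$ is at most $CN\theta^2/h\le Nh/(8C_0)$. So each such interval contains $k\ge Nh/(8C_0)$ grid points with $|b_m|\le\sqrt h$. Their gaps are at least $ch/k$, and $\delta\ge c\sqrt h/k$.

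Let $\tau_1$ be the first zero of $W$ in $[0,\infty)$, and let $\tau_{l+1}$ be its first zero in $[\tau_l+h,\infty)$. On $\{\tau_l+h\le1\}$, apply the strong Markov property at $\tau_l$ and Lemma 1 to the points just found in $[\tau_l+h/2,\tau_l+h]$. With conditional probability at least $c$, one of them violates $\mathcal A$. This is decided before time $\tau_{l+1}$, so for every $J\ge1$,
$$\mathbb P(\mathcal A\cap\{\tau_{J+1}\le1\})\le(1-c)^J .$$

The arcsine law gives $\mathbb P(\tau_{l+1}-\tau_l>t)\le\sqrt{h/t}$. If $x\ne0$, the density of $\tau_1$ is $|x|(2\pi t^3)^{-1/2}e^{-x^2/(2t)}\le1/t$. If $x=0$, then $\tau_1=0$. Hence, for $0<\eta\le1/2$,
$$\begin{aligned}\mathbb P(\mathcal Z\cap\mathcal A)&\le\mathbb P(1-\eta<\tau_1\le1)+\mathbb P(\tau_{J+1}-\tau_1>\eta)+(1-c)^J\\&\le2\eta+J^{3/2}\sqrt{h/\eta}+(1-c)^J .\end{aligned}$$
Take $\eta=h^{1/3}$ and $J=\lceil h^{-1/9}\rceil$. ∎

### 4.2. Proof of Proposition 1

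Fix $n$, $s$, $y\in\mathbb R$ and $\delta>0$. For large $M$, put $h=\sigma_M^2$. The interval $[h/2,h]$ contains $k\asymp M$ of the times $\sigma_m^2$, with gaps of order $h/M$. Since $D\le2$, the ratio $\sqrt h/k$ stays bounded. By the Cauchy–Schwarz inequality, $|T(s_m)|\le\sqrt n\|s\|\sigma_m$.

Lemma 1 therefore applies to the targets $y-T(s_m)$, with $A$ independent of $M$. Letting $M\to\infty$, we see that $|X_m-y|\le\delta$ for infinitely many $m$ with positive probability. This event belongs to the tail $\sigma$-field of $W$, which is trivial, so its probability is one. Taking $y$ and $\delta$ rational proves density. Consequently $|X_{\hat m(\tilde T)}-\tilde T|\le1/n$ almost surely. ∎

### 4.3. Proof of Theorem 1

We shall use that
$$\rho_n^p\asymp v_n^p+\int_{v_n}^{u_n}\delta^{p-1}(v_n/\delta)^q\,d\delta . \tag{4.2}$$

#### 4.3.1. Proof of (i)

Let $N_i=2^{i+1}\lceil\nu\rceil$, $a_i=\sigma_{N_i}$ and $W_i=W(a_i^2)$ for $i\ge0$. We first show that, for $\delta\ge\nu^{\gamma-1}$ and all $x$,
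$$\mathbb P\big(|b_m+W(\sigma_m^2)|>\delta\text{ for all }m>N_0\ \big|\ W_0=x\big)\le C\Big(1+\frac{|x|}{a_0}\Big)\Big(\frac{\nu^{\gamma-1}}\delta\Big)^q. \tag{4.3}$$

Let $I\ge0$ be the largest integer with $2^{I(D/2-1)}\le\delta/\nu^{\gamma-1}$. Let $\mathcal Z_i,\mathcal A_i,\theta_i$ be the objects of Lemma 2 for $N=N_i$, and set $\eta_i=\sup_z\mathbb P(\mathcal Z_i\cap\mathcal A_i\mid W_i=z)$. By (B1) and (4.1),
$$\theta_i\le C\big(2^{-i}+2^{-(I-i)(D-2)}\big),\qquad0\le i\le I .$$
Lemma 2 then gives $\sum_{i\le I}\sqrt{\eta_i}\le C$, uniformly in $I$.

Optional stopping, the reflection principle and the strong Markov property give, respectively,
$$\mathbb E\big[|W_{i+1}|\mathbb 1_{\mathcal Z_i^c}\mid W_i\big]=|W_i|,\qquad\mathbb P(\mathcal Z_i^c\mid W_i)\le C|W_i|/a_i,\qquad\mathbb E\big[W_{i+1}^2\mathbb 1_{\mathcal Z_i}\mid W_i\big]\le a_{i+1}^2 .$$
Work conditionally on $W_0=x$. Put $\mathcal G_i=\bigcap_{l<i}\mathcal A_l$, $\pi_i=\mathbb P(\mathcal G_i)$ and $e_i=\mathbb E[|W_i|\mathbb 1_{\mathcal G_i}]$. Split according to $\mathcal Z_i$, and use the Cauchy–Schwarz inequality on $\mathcal Z_i\cap\mathcal A_i$. Since $a_{i+1}\le Ca_i$, we obtain
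$$e_{i+1}\le e_i+C\sqrt{\eta_i}\,a_i\pi_i,\qquad a_{i+1}\pi_{i+1}\le C_2e_i+C\eta_i\,a_i\pi_i .$$
Thus $M_i=\max(C_2e_i,a_i\pi_i)$ satisfies $M_{i+1}\le(1+C\sqrt{\eta_i})M_i$. It follows that
$$a_I\pi_I\le M_I\le CM_0\le C(|x|+a_0).$$
As $a_I/a_0\asymp2^{ID/2}\asymp(\delta/\nu^{\gamma-1})^q$, this proves (4.3).

Next, there is a deterministic $m_0\le N_0$, depending on $s$, with
$$|b_{m_0}|+\sigma_{m_0}\le Cu_n. \tag{4.4}$$
If $\gamma\le0$, this follows from (B1) with $N=\lceil\nu\rceil$. If $\gamma>0$, take $m_0=1$. Put $U=|b_{m_0}+W(\sigma_{m_0}^2)|$, so that $\Delta\le U$.

If $\gamma>1$, then $\rho_n=u_n=1$ and $\mathbb E\Delta^p\le C\rho_n^p$. Otherwise $v_n=\nu^{\gamma-1}$. For $\delta\ge v_n$, the Markov property, (4.3) and (4.4) give
$$\mathbb P(\Delta>\delta)\le C\Big(\frac{v_n}\delta\Big)^q\,\mathbb E\Big[\Big(1+\frac{|W_0|}{a_0}\Big)\mathbb 1_{U>\delta}\Big]\le C\Big(\frac{v_n}\delta\Big)^q\min\Big\{1,\Big(\frac{u_n}\delta\Big)^p\Big\}.$$
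Integrate against $p\delta^{p-1}d\delta$. The range $\delta>u_n$ contributes at most $Cu_n^{p-q}v_n^q\le C\rho_n^p$, and (4.2) covers the rest. So again $\mathbb E\Delta^p\le C\rho_n^p$.

Finally, the triangle inequality gives
$$|X_{\hat m(\tilde T)}-T(s)|\le2|\tilde T-T(s)|+\Delta+1/n,$$
and $1/n\le v_n\le\rho_n$. This proves (i).

#### 4.3.2. Proof of (ii)

Let $N$ be the power of two in $(c_0\nu/2,c_0\nu]$, where $c_0\le1$ is a small constant. Let $s$ be given by (B2), and fix $\delta\in[v_n,u_n]$. We treat three ranges of models in turn.

*Small models.* Let $\mathcal E$ be the event that
$$|W(\sigma_m^2)|\le m^\gamma/(2\kappa)\ \text{ for all }m<N,\qquad\text{and}\qquad|W(\sigma_N^2)|\ge\sigma_N .$$
By Doob's inequality on each dyadic block, the first condition fails with probability at most
$$C\sum_{2^j<N}\sigma_{2^{j+1}}^2\,2^{-2j\gamma}\le C\sum_{2^j<N}(2^j/\nu)^{2+2\alpha}\le Cc_0^2 .$$
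The second condition has probability above $0.3$. We fix $c_0$ so that $\mathbb P(\mathcal E)\ge1/5$.

We have $m^\gamma\ge u_n$ for $m<N$, and $\sigma_N\ge cu_n$. Choose a constant $c_1\le1/(2\kappa)$ with $c_1u_n\le\sigma_N/2$, and put $\delta'=c_1\delta$. On $\mathcal E$, every model $m<N$ has an error at least $\delta'$.

*Intermediate models.* For $m\ge N$ the bias is zero. Let $A\ge2$ and
$$K=\big\lceil A\nu(\delta/v_n)^{2/(D-2)}\big\rceil\ge2N,\qquad t=\sigma_K^2-\sigma_N^2 .$$
Let $\mathcal E'$ be the event that $|W|>\delta'$ on $[\sigma_N^2,\sigma_K^2]$ and $|W(\sigma_K^2)|\ge\delta'+\sqrt t$. Given $W(\sigma_N^2)=x$ with $|x|\ge\sigma_N$, the reflection principle shows that $\mathcal E'$ has probability $\Phi(1+y)-\Phi(1-y)$. Here $\Phi$ is the standard normal distribution function, and $y=(|x|-\delta')/\sqrt t\ge\sigma_N/(2\sigma_K)$. Therefore
$$\mathbb P(\mathcal E\cap\mathcal E')\ge c\,\sigma_N/\sigma_K\ge cA^{-D/2}(v_n/\delta)^q .$$

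*Large models.* Condition on the path up to time $\sigma_K^2$, on the event $\mathcal E'$. For $m>K$, put $\tau=\sigma_m^2-\sigma_K^2$. On $[-\delta',\delta']$, the conditional density of $W(\sigma_m^2)$ is at most
$$\tau^{-1/2}e^{-t/(2\tau)}\le(\tau+t)^{-1/2}\le C/\sigma_m .$$
So the conditional probability that some model $m>K$ has an error at most $\delta'$ is bounded by
$$C\delta\sum_{m>K}\sigma_m^{-1}\le C\delta\,\nu^{1-\gamma}(K/\nu)^{1-D/2}\le CA^{1-D/2}\,v_n\nu^{1-\gamma}\le CA^{1-D/2},$$
where $C$ does not depend on $A$. Fix $A$ so that this is at most $1/2$.

Combining the three ranges gives $\mathbb P(\Delta\ge c_1\delta)\ge c(v_n/\delta)^q$. The moment bound follows from (4.2).

#### 4.3.3. Proof of (iii)

Every rule satisfies $|X_{\hat m}-T(s)|\ge\Delta$, and $R_n^{\rm sel}\ge R_n^*$. With (i) and (ii), this gives the order of $R_n^{\rm sel}$.

Next, $\mathcal R(X_m,s)\asymp|b_m|+\sigma_m$. So (4.4) gives $R_n^{\rm or}\le Cu_n$. For the signal of (ii), $|b_m|\ge cu_n$ when $m<N$, and $\sigma_m\ge cu_n$ when $m\ge N$. Hence $R_n^{\rm or}\ge cu_n$. ∎

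### 4.4. Proof of Theorem 2

By (B1) and (B3), $\sup_{s\in\mathcal F}|b_m|\asymp m^{\gamma+1/2}$. Hence
$$R_n^{\rm fix}\asymp\inf_m\big(m^{(D-1)/2-\alpha}+n^{-1/2}m^{D/2}\big)\asymp n^{-\beta}.$$

*Upper bound.* If $\beta>0$, then $b_j\to0$, so $|b_{m^*}|\le{\rm Crit}(m^*)$. Both $\sigma_{m^*}$ and $\sup_{j\le m^*}H(m^*,j)$ are at most $C\,\mathrm{pen}(m^*)$. If $a\wedge a'>1+pD/2$, the two series in (2.3) are $O(n^{-p/2})$. Finally, ${\rm Crit}(m)\le C(\ln n/n)^\beta$ for $m\asymp(n/\ln n)^{1/(2\alpha+1)}$.

*Lower bound.* We place a large bias at one distant model, in such a way that the rule prefers a biased first model. For a small constant $c_0$, let
$$N=\big\lfloor c_0(n/\ln n)^{1/\max(2\alpha+1,D)}\big\rfloor,$$
$$P=\mathrm{pen}(N),\qquad\bar H=\sigma_N\sqrt{2a'\ln(N+1)},\qquad B=P/(2\kappa).$$
Then $P\asymp\bar H\asymp(\ln n/n)^\beta$. Let $f_1$ and $f_N$ be the signals given by (B3) at the indices $1$ and $N$, and put
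$$s=\kappa B\,f_1+\kappa(\bar H+P)N^{-\gamma-1/2}f_N .$$
The two coefficients are at most $C\sqrt{\ln n/n}\,N^{D/2}$ and $C\sqrt{\ln n/n}\,N^{\alpha+1/2}$. For $c_0$ small their sum is at most $1$, so $s\in\mathcal F$.

The biases of $s$ are $b_1=B$, $b_N=\bar H+P$, and $b_j=0$ if $j\ge2$ and $|j-N|\ge\kappa$. Since $b_N/\kappa\ge2B$, (B3) also gives
$$|b_j-B|\le b_N-B\qquad\text{for }|j-N|<\kappa. \tag{4.5}$$

The variable $\max_{j\le2N}|W(\sigma_j^2)|$ is $o(P)$ in probability. By scaling and the law of the iterated logarithm, with probability tending to one, $|W(\sigma_j^2)-W(\sigma_1^2)|\le H(j,1)$ for all $j>2N$. So, with probability tending to one, the following bounds hold uniformly in $m$.

- For $m>N-\kappa$, we have $\widehat{\rm Crit}(m)\ge\mathrm{pen}(m)\ge P-o(P)$.
- For $2\le m\le N-\kappa$, we have $\widehat{\rm Crit}(m)\ge|X_N-X_m|-\bar H\ge P-o(P)$.
- For $m=1$, we have $\widehat{\rm Crit}(1)\le P-B+o(P)$. Indeed, for $|j-N|<\kappa$ we use (4.5) and $H(j,1)=\bar H+o(P)$. The other indices contribute at most $B+o(P)$, with $B\le P-B$. Also $\mathrm{pen}(1)=o(P)$.

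Hence, with probability tending to one, $\check m=1$ and $|X_{\check m}-T(s)|\ge B/2$. ∎

### 4.5. Polynomials with prescribed biases

Fix an integer $d\ge3$. Let $G_j$ be the Gegenbauer polynomial of degree $j$ for the weight $(1-x^2)^{d/2-1}$, normalized by $G_j(1)=1$. For a finitely supported real sequence $b=(b_m)_{m\ge1}$, with $b_0=0$, put
$$g_b=\sum_{m\ge1}b_m(G_{m-1}-G_m)=\sum_{j\ge0}(b_{j+1}-b_j)G_j. \tag{4.6}$$
Then $g_b(1)=0$, and in the last sum the terms with $j<m$ add up to $b_m$ at $x=1$.

**Lemma 3** *Let $\ell\ge0$ be an integer and $k=d-1+2\ell$. In each of the following two cases, $b$ can be chosen so that $\deg g_b<2M$ and*
$$\|g_b^{(i)}\|_\infty\le C(d,\ell)\,M^{i+1-d/2},\qquad0\le i\le\ell. \tag{4.7}$$

*(a) $M$ is a power of two, $|b_m|=1$ for $M\le m<2M$, and $b_m=0$ otherwise.*

*(b) $M\ge1$, $b_M=\sqrt M$, $|b_m|\le\frac k{k+1}\sqrt M$ for $m\ne M$, and $b_m=0$ for $|m-M|\ge(2k+1)\wedge M$.*

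*Proof.* Bounded values of $M$ only affect the constant, so let $M$ be large. We specify $B(z)=\sum_mb_mz^{m-1}$.

For (a), let $K=2^{k+1}$. The Thue–Morse polynomial $\Theta(z)=\prod_{i=0}^k(1-z^{2^i})$ has $K$ coefficients, all equal to $\pm1$, and is divisible by $(1-z^2)^k$. For a power of two $J$, the Rudin–Shapiro polynomial $\Psi_J$ has $J$ coefficients, all equal to $\pm1$, and satisfies $|\Psi_J|\le\sqrt{2J}$ on the closed unit disc [16]. Take
$$B(z)=z^{M-1}\,\Theta(z)\,\Psi_{M/K}(z^K).$$
For (b), take
$$B(z)=(-1)^k\sqrt M\,\binom{2k}k^{-1}z^{M-1-2k}(1-z^2)^{2k}.$$
In both cases the coefficients are as required. Moreover $B(z)=z^{M'}(1-z^2)^kQ(z)$, where $M'\ge M/2$ and $|Q|\le C\sqrt M$ on the disc.

Let $|x|<1$, $y=\sqrt{1-x^2}$ and $\zeta=x+\mathrm i\,yV$, where the random variable $V$ has density proportional to $(1-v^2)^{(d-3)/2}$ on $[-1,1]$. Laplace's integral formula [19] reads $G_j(x)=\mathbb E\zeta^j$. Hence $g_b(x)=\mathbb E[(1-\zeta)B(\zeta)]$. We have $|1-\zeta^2|\le2y$ and $|\zeta|^2=1-y^2(1-V^2)$, so
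$$\mathbb E|\zeta|^{M'}\le\mathbb E\,e^{-My^2(1-V^2)/4}\le C(My^2)^{-(d-1)/2}.$$
It follows that $|g_b(x)|\le CM^{1-d/2}(1-x^2)^\ell$.

Thus $g_b=(1-x^2)^\ell h$ for a polynomial $h$ with $\|h\|_\infty\le CM^{1-d/2}$. Bernstein's inequality [5] gives $|h^{(j)}(x)|\le C_jM^j(1-x^2)^{-j/2}\|h\|_\infty$. Leibniz's rule now yields (4.7). ∎

### 4.6. Proof of Corollary 1

The orthonormal Legendre polynomials satisfy
$$\phi_j^{(i)}(1)=\sqrt{j+\tfrac12}\ \frac{(j+i)!}{2^i\,i!\,(j-i)!},\qquad j\ge i .$$
This gives (V) with $D=4r+2$, so $\gamma=2r-\alpha$.

*Verification of (B1).* We combine the Christoffel–Darboux formula with Bessel's inequality, as in the classical theory of strong summability [7]. We also use Trigub's theorem on simultaneous approximation [20]: for $s\in\mathcal F$ and $N\ge\alpha$, there is a polynomial $Q$ of degree at most $N$ such that $f=s-Q$ satisfies
$$|f^{(i)}(x)|\le C\big(N^{-1}\sqrt{1-x^2}+N^{-2}\big)^{\alpha-i},\qquad0\le i\le\lfloor\alpha\rfloor .$$
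For $N<\alpha$ this holds with $Q=0$.

Let $N\le m\le2N$ and $j=m+r$. Since $Q\in S_m$,
$$b_m=\int_{-1}^1fK_m-f^{(r)}(1),\qquad K_m=\sum_{l<j}\phi_l^{(r)}(1)\,\phi_l .$$
We have $|f^{(r)}(1)|\le CN^{2r-2\alpha}\le CN^\gamma$. On $[1-N^{-2},1]$ we have $|f|\le CN^{-2\alpha}$. As $\|K_m\|\le CN^{2r+1}$, this interval also contributes at most $CN^{2r-2\alpha}$.

For the remaining part, differentiate the Christoffel–Darboux formula $r$ times. With a constant $0<\lambda_j\le1$,
$$K_m(x)=\lambda_j\sum_{i=0}^r\frac{r!}{(r-i)!}\ \frac{\phi_j(x)\phi_{j-1}^{(r-i)}(1)-\phi_{j-1}(x)\phi_j^{(r-i)}(1)}{(x-1)^{i+1}} .$$
Put $f_i(x)=f(x)(x-1)^{-i-1}\mathbb 1_{x<1-N^{-2}}$. For $x<1-N^{-2}$ we have $|f(x)|\le CN^{-\alpha}(1-x)^{\alpha/2}$. Since $\alpha>1$,
$$\|f_i\|^2\le CN^{4i-2\alpha}\int_{-1}^1(1-x)^{\alpha-2}dx\le CN^{4i-2\alpha}.$$
Bessel's inequality gives
$$\sum_{m=N}^{2N}\Big(\int_{-1}^{1-N^{-2}}fK_m\Big)^2\le C\sum_{i=0}^rN^{4(r-i)+1}\|f_i\|^2\le CN^{2\gamma+1},$$
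and (B1) follows.

*Verification of (B2) and (B3).* Apply Section 4.5 with $d=2r+2$ and $\ell=\lceil\alpha\rceil$. For this $d$, we have $G_j=\phi_{j+r}^{(r)}/\phi_{j+r}^{(r)}(1)$. By (4.6), any $r$-fold primitive of $g_b$ therefore has bias sequence $b$.

Let $g_M$ be the polynomial of Lemma 3(a), and let $g=\sum_{M<N}M^\gamma g_M$, where $M$ runs over the powers of two. By (4.7),
$$\|M^\gamma g_M^{(i)}\|_\infty\le CM^{i+r-\alpha}.$$
Put $j=\lfloor\alpha\rfloor-r$ and $\vartheta=\alpha-\lfloor\alpha\rfloor$. The derivatives of $g$ of order at most $j$ are bounded uniformly in $N$, and
$$|g^{(j)}(x)-g^{(j)}(y)|\le C\sum_MM^{-\vartheta}\min(1,M|x-y|)\le C|x-y|^\vartheta .$$
Integrate $g$ from the origin $r$ times and multiply by a small constant. The result lies in $\mathcal F$ and satisfies (B2). The same argument for a single term $M^\gamma g_b$, with $b$ from Lemma 3(b), gives (B3).

*The rates.* We have
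$$\frac{\alpha-r}{2\alpha+1}-\frac{\alpha-2r+1}{2\alpha+2}=\frac{(2r-1)\alpha-1}{(2\alpha+1)(2\alpha+2)}>0 .$$
As also $\alpha>r$, the rate $\rho_n\ge v_n$ exceeds $R_n^*$ by a power of $n$. Theorem 1 gives $R_n^{\rm sel}\asymp\rho_n$.

For adaptation, consider the auxiliary spaces, indexed by $j\ge1$, of functions that are polynomials of degree at most $\bar\alpha$ on $[1-2^{-j},1]$ and vanish elsewhere. By scaling, their variances are $C2^{j(2r+1)}/n$. By Taylor's formula, their biases are at most $C2^{-j(\alpha-r)}$.

Let $\tilde T$ be the estimator of [14] for these spaces, with $x_j=x_{j,m}=p(r+1)j$. By (2.3), its risk is at most $C(\ln n/n)^{(\alpha-r)/(2\alpha+1)}\le C\rho_n$. By Theorem 1(i), the rule $\hat m(\tilde T)$ attains $\rho_n$, and it does not depend on $\alpha$. ∎

### 4.7. Proof of Corollary 2

We use standard facts on spherical harmonics from [4]. Let $\mu$ be the probability measure on $[-1,1]$ with density proportional to $(1-t^2)^{d/2-1}$, and let $(\varphi_j)$ be its orthonormal polynomials. The space of harmonics of degree $j$ has dimension $\varphi_j^2(1)\asymp(j+1)^{d-1}$, and
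$$s_m(x_0)=\int_{\mathbb S^d}s(x)K_m(x\cdot x_0)\,dx,\qquad K_m=\sum_{j<m}\varphi_j(1)\varphi_j .$$
Thus $n\sigma_m^2=K_m(1)$, and (V) holds with $D=d$.

*The minimax rate.* A smooth cut-off of the expansion between degrees $N$ and $2N$ reproduces $S_N$ and is bounded on $\mathcal C(\mathbb S^d)$, uniformly in $N$ [4, Section 2.6]. The resulting estimator has bias $O(N^{-\alpha})$ and variance $O(N^d/n)$. Conversely, the signal $N^{-\alpha}K_N(x\cdot x_0)/K_N(1)$ lies in $\mathcal F$, equals $N^{-\alpha}$ at $x_0$, and has squared norm $O(N^{-2\alpha-d})$. Taking $N\asymp n^{1/(2\alpha+d)}$, and using the two-point bound against the zero signal, we get $R_n^*\asymp n^{-\alpha/(2\alpha+d)}$.

Proposition 1 now settles $d\le2$. From here on, $d\ge3$.

*Verification of (B1).* Choose $Q\in S_N$ with $\|s-Q\|_\infty\le N^{-\alpha}$. Let $f(t)$ be the mean of $s-Q$ on $\{x:x\cdot x_0=t\}$. For $m\ge N$, we have $b_m=\int fK_m\,d\mu-f(1)$.

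The polynomials $K_m$ are orthogonal for the measure $(1-t)\,d\mu$. Indeed, for $j<m$ the polynomial $(1-t)K_j$ has degree less than $m$ and vanishes at $1$. By the Christoffel–Darboux formula,
$$\int K_m^2\,(1-t)\,d\mu\le\varphi_m(1)\varphi_{m-1}(1)\le Cm^{d-1}.$$
Apply Bessel's inequality to $f/(1-t)$ for this measure. Since $(1-t)^{-1}$ is $\mu$-integrable when $d\ge3$,
$$\sum_{m=N}^{2N}\Big(\int fK_m\,d\mu\Big)^2\le CN^{d-1}\int\frac{f^2}{1-t}\,d\mu\le CN^{d-1-2\alpha}.$$
Together with $|f(1)|\le N^{-\alpha}$, this gives (B1).

*Verification of (B2) and (B3).* By (4.6), the function $x\mapsto g_b(x\cdot x_0)$ has bias sequence $b$. Apply Lemma 3 with $\ell=0$. In both cases, $M^\gamma g_b(x\cdot x_0)$ lies in $S_{2M}$ and is bounded by $CM^{-\alpha}$. A single such function, or a sum of them over distinct powers of two $M$, is therefore bounded by $C$ and lies within $Cm^{-\alpha}$ of $S_m$ for every $m$. After multiplication by a small constant, case (a) gives (B2) and case (b) gives (B3).

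*The rates.* We have
$$\frac{2\alpha+4-d}{4\alpha+4}-\frac\alpha{2\alpha+d}=\frac{4\alpha-d(d-4)}{(4\alpha+4)(2\alpha+d)} .$$
Since $\rho_n\ge v_n$, with equality for $p<q$, this proves the assertions for $d\ge5$. It also shows that $\rho_n=O(R_n^*)$ when $d\in\{3,4\}$ and $p\le q$.

For $d\in\{3,4\}$ and $p>q$, (2.2) shows that $\rho_n=O(R_n^*)$ if and only if $p\le p_d(\alpha)$, where
$$p_3(\alpha)=\begin{cases}\dfrac{3(2\alpha+1)(2\alpha+3)}{4\alpha(\alpha+1)},&\alpha\le1/2,\\[2mm]4\alpha+6,&\alpha\ge1/2,\end{cases}\qquad p_4(\alpha)=\begin{cases}\dfrac{2(\alpha+2)}{\alpha+1},&\alpha\le1,\\[2mm]\alpha+2,&\alpha\ge1.\end{cases}$$
Each function decreases on its first interval and increases on its second. The minima are $p_3(1/2)=8$ and $p_4(1)=3$. ∎

### 4.8. Proof of Proposition 2

In both settings $\gamma>1$. As $N\to\infty$, the signals constructed for (B2) converge, in $\mathcal C^r([-1,1])$ or in $\mathcal C(\mathbb S^d)$, to some $s\in\mathcal F$. This limit satisfies $|b_m|\ge m^\gamma/\kappa$ for all $m$. With $\delta=1/(2\kappa)$, a union bound and (4.1) give
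$$\mathbb P_s(\Delta<\delta)\le\sum_{m\ge1}\frac\delta{\sigma_m}\exp\Big(-\frac{m^{2\gamma}}{8\kappa^2\sigma_m^2}\Big)\le C\nu^{-\gamma}\sum_{m\ge1}\Big(\frac\nu m\Big)^{D/2}e^{-c(\nu/m)^{2+2\alpha}}.$$
The terms of the last sum are bounded, and those with $m>\nu$ add up to $O(\nu)$ because $D>2$. Hence $\mathbb P_s(\Delta<\delta)\le C\nu^{1-\gamma}\to0$. ∎

## References

[1] Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series: pointwise and uniform results. *J. Econometrics* **186** 345–366.

[2] Bhattacharya, S., Crane, E. and Johnston, T. (2025). Recurrence, transience and anti-concentration of Rademacher random walks. arXiv:2510.24568.

[3] Cai, T. T. and Low, M. G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.* **33** 2311–2343.

[4] Dai, F. and Xu, Y. (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer.

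[5] DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

[6] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* **19** 668–701.

[7] Freud, G. (1971). *Orthogonal Polynomials*. Pergamon Press.

[8] Goldenshluger, A. and Lepski, O. (2008). Universal pointwise selection rule in multivariate function estimation. *Bernoulli* **14** 1150–1190.

[9] Golubev, G. K. (2004). Method of risk envelopes in estimation of linear functionals. *Probl. Inf. Transm.* **40** 53–65.

[10] Golubev, G. K. (2020). On adaptive estimation of linear functionals from observations against white noise. *Probl. Inf. Transm.* **56**, no. 2.

[11] Ibragimov, I. A. and Hasminskii, R. Z. (1984). On the nonparametric estimation of a value of a linear functional in the Gaussian white noise. *Teor. Veroyatnost. i Primenen.* **29** 19–32.

[12] Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008). Learning by mirror averaging. *Ann. Statist.* **36** 2183–2206.

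[13] Klemelä, J. and Tsybakov, A. B. (2001). Sharp adaptive estimation of linear functionals. *Ann. Statist.* **29** 1567–1600.

[14] Laurent, B., Ludeña, C. and Prieur, C. (2008). Adaptive estimation of linear functionals by model selection. *Electron. J. Stat.* **2** 993–1020. arXiv:0710.1688.

[15] Lepski, O. V. (1990). A problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

[16] Rudin, W. (1959). Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* **10** 855–859.

[17] Sain, S. R. and Scott, D. W. (2002). Zero-bias locally adaptive density estimators. *Scand. J. Statist.* **29** 441–460.

[18] Spokoiny, V. and Willrich, N. (2015). Bootstrap tuning in ordered model selection. arXiv:1507.05034.

[19] Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

[20] Trigub, R. M. (1962). Approximation of functions by polynomials with integer coefficients. *Izv. Akad. Nauk SSSR Ser. Mat.* **26** 261–280.
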